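# Sharp query complexity bounds for finding graphs from any family

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the number of additive or cross-additive queries needed to find a hidden graph. Choi and Kim determined its order of magnitude when the only prior information is a bound on the number of edges. We determine the leading term, and show that it is an instance of a bound that holds for arbitrary families.

For graphs with $n$ vertices and at most $m\to\infty$ edges, the randomized non-adaptive complexity is $(1+o(1))t_0$, where $t_0=2\log\binom{\binom n2}{m}/\log m$. With arbitrary real weights it is $(1+o(1))\max\{m,t_0\}$. Thus weights cost nothing up to $m=n^{4/3}$, and beyond that point not knowing the edges costs nothing.

For *every* family of $2^h$ hypergraphs of fixed rank $k$ with $h\ge n^{k-1}\operatorname{polylog}n$, we prove that $(2+o(1))h/\log h$ uniformly random queries suffice. The constant is best possible, and so is the range up to the polylogarithmic factor. We also determine, up to a constant factor, the query complexity of every family closed under isomorphism, and we treat algebraic families of pseudo-Boolean functions. The main tool is a counting theorem of Littlewood–Offord type for polynomials of any fixed degree.

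*Keywords:* Combinatorial search; Graph finding; Coin weighing; Pseudo-Boolean function; Littlewood–Offord theorem

## 1. Introduction

### 1.1. Graph finding problem

A graph on the vertex set $[n]$ is hidden. An *additive query* names a set $S$ and receives the total weight of the edges inside $S$. A *cross-additive query* names two disjoint sets and receives the total weight of the edges between them. We consider two versions of the problem.

**Problem 1** *(Unweighted graphs).*

INPUT: a hidden graph on $[n]$ with at most $m$ edges

OUTPUT: its edges

**Problem 2** *(Weighted graphs).*

INPUT: a hidden graph on $[n]$ with at most $m$ edges, which carry arbitrary non-zero real weights

OUTPUT: its edges and their weights

Following work of Grebinski and Kucherov [18] on special classes, Choi and Kim [10] solved Problem 1 with $O(m\log(n^2/m)/\log m)$ non-adaptive queries. They solved Problem 2 with $O(m\log n/\log m)$ queries under restrictions on $m$ and on the weights. Bshouty and Mazzawi [4,5] removed the restrictions for additive queries and extended the bounds to hypergraphs of fixed rank. Choi [9] obtained the same order for Problem 2 by a randomized polynomial-time algorithm. These results give orders of magnitude, and they depend on a bound on the number of edges.

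Leading terms are known for coin weighing, where *any* subset of the unknowns may be weighed. Erdős and Rényi [13], Lindström [22], and Cantor and Mills [7] showed that $n$ coins take $(2+o(1))n/\log n$ non-adaptive weighings. Sharp thresholds for random weighings of sparse vectors appear in [16] for 0/1 weights, and in the work of Ferber, Sah, Sawhney and Zhu [15] for real weights. A graph query is far more restricted, since $n$ bits decide which of the $\binom n2$ pairs are weighed. Our first theorem says that this restriction has no effect on the leading term.

Logarithms are to base 2. A list of queries *identifies* an instance if no other instance gives the same answers, and it *separates* a family if it identifies all members. A *random query* is the additive query $S$, or the cross-additive query $(S,[n]\setminus S)$, for a uniformly random $S\subseteq[n]$. We write w.h.p. for "with probability tending to 1", uniformly over all families and instances in question.

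**Theorem 1.1.** *Fix $\varepsilon>0$ and either type of query. Let $m\to\infty$ with $m\le\frac12\binom n2$, and put*
$$t_0=\frac{2\log\binom{\binom n2}{m}}{\log m}.$$
*Let $t^*=t_0$ for Problem 1 and $t^*=\max\{m,t_0\}$ for Problem 2.*

(i) *Any given instance is identified w.h.p. by $(1+\varepsilon)t^*$ random queries.*

(ii) *Every randomized non-adaptive algorithm with $(1-\varepsilon)t^*$ queries has worst-case success probability $o(1)$.*

(iii) *W.h.p., $(2+\varepsilon)t^*$ random queries separate all instances. For $m\ge n^{4/3}$, the deterministic non-adaptive complexity of Problem 2 is $(2+o(1))m$.*

For Problem 2 with $m\ge n^{4/3}$ we have $t^*=(1+o(1))m$. This many queries are needed even by an adaptive algorithm that is told the edges in advance.

### 1.2. Related problems

Prior information often says nothing useful about the number of edges. For example, there are only $2^{O(n\log n)}$ interval graphs, but they may be dense. This suggests the general problem below. A hypergraph has *rank at most $k$* if its edges have at most $k$ vertices.

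**Problem 3** *(Arbitrary families).*

INPUT: a hidden member of a known family $\mathcal F$ of hypergraphs of rank at most $k$ on $[n]$

OUTPUT: its edges

Throughout, $k\ge2$ is fixed and $h=\log|\mathcal F|$. Queries on hypergraphs are additive. For graphs, the next theorem holds for both types of query.

**Theorem 1.2.** *There is a constant $\alpha=\alpha(k)$ such that the following hold for every fixed $\varepsilon>0$ and every family $\mathcal F$, as $n\to\infty$.*

(i) *If $h\ge n^{k-1}(\log n)^\alpha$, then $(2+\varepsilon)h/\log h$ random queries identify any given member w.h.p. There is also a deterministic 2-round algorithm with this many queries.*

(ii) *Let the members have at most $m$ edges, and let the edges carry arbitrary non-zero real weights. If $m+h\ge n^{k-1}(\log n)^\alpha$, then*
$$(1+\varepsilon)\max\Big\{m,\ \frac{2h}{\log(m+h)}\Big\}$$
*random queries identify any given weighted member w.h.p.*

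*In both cases, twice as many random queries separate all instances w.h.p.*

Theorem 1.1 shows that the constants for identification cannot be improved for non-adaptive algorithms. In Section 7 we give a family with $h=\Theta(n^{k-1})$ for which the constant 2 fails. Up to a constant factor, however, no assumption on $h$ is needed.

**Theorem 1.3.** *Every family with $|\mathcal F|\ge2$ is separated by*
$$O\Big(\frac{h}{\log(2+h/\log n)}\Big)$$
*additive queries. If $\mathcal F$ is closed under isomorphism, then every adaptive randomized algorithm with success probability at least $2/3$ needs this many queries, up to a factor depending only on $k$.*

So the query complexity of a class closed under isomorphism depends, up to a constant factor, only on its size. Interval graphs, unit disk graphs and cographs, for instance, all have complexity $\Theta(n)$.

The answer to a query is a polynomial of degree at most $k$ in the indicator vector of $S$, that is, a $k$-bounded pseudo-Boolean function. Our method applies to any algebraic family of such functions. The *degree* of an algebraic set means the sum of the degrees of its irreducible components.

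**Theorem 1.4.** *Let $V$ be an algebraic set of complex multilinear polynomials of degree at most $k$ in $n$ variables. Suppose that $V$ has dimension at most $d$ and degree at most $\Delta$, and that $s=d+\log\Delta\ge n^{k-1}(\log n)^\alpha$. Then, for fixed $\varepsilon>0$, the values at*
$$(1+\varepsilon)\Big(d+\frac{2\log\Delta}{\log s}\Big)$$
*random points of $\{0,1\}^n$ identify any given $f\in V$ w.h.p. Twice as many points separate $V$ w.h.p.*

If the coefficients are polynomials of degree at most $D$ in $d$ parameters, Bézout's theorem gives $\Delta\le D^d$. When $D=d^{o(1)}$, the two bounds become $(1+o(1))d$ and $(2+o(1))d$. These match, to leading order, the counts $d+1$ and $2d+1$ known for analytic measurements drawn from a continuous distribution [1]. For Boolean points, the case where $V$ is the whole space was studied by Baldi and Vershynin [3] and by Luh [23].

Finally, we obtain the leading term for the Fourier coefficient problem of [10].

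**Corollary 1.5.** *For $m$ as in Theorem 1.1, the randomized non-adaptive complexity of finding a 2-bounded function with at most $m$ non-zero Fourier coefficients is $(1+o(1))\max\{m,t_0\}$ evaluations.*

**Table 1.** Summary of results. Except in the last row, factors $1+o(1)$ are omitted.

| Instances | Queries | Optimality |
|---|---|---|
| graphs with at most $m$ edges | $t_0$ | among non-adaptive algorithms |
| the same, with real weights | $\max\{m,t_0\}$ | non-adaptive; also adaptive if $m\ge n^{4/3}$ |
| any large family | $2h/\log h$ | non-adaptive, in the worst case over families |
| algebraic family | $d+2\log\Delta/\log s$ | when the dimension term dominates |
| any family closed under isomorphism | $\Theta(h/\log(2+h/\log n))$ | among all algorithms |

These are bounds on queries only. We make no claim about running time.

### 1.3. Organization

A non-zero polynomial can vanish with constant probability, so no uniform anti-concentration bound gives our results. Over finite fields, bias is known to force algebraic structure [19], and counts of structured polynomials have been used to study random hitting sets [2]. For polynomials in random signs, such structure is the subject of work and conjectures of Costello [11] and of Jin, Kwan, Sauermann and Wang [21]. We do not describe the structure. Instead, Section 2 shows that biased polynomials are *few*, even when viewed at very fine resolution.

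That section uses dissociated sets as in Chang [8], and the sumset method of Halász [20] as developed by Tao and Vu [26]. Replacing inverse theorems by counting theorems is the viewpoint of [14]. Reduction modulo a prime was used for weighted search problems in [4,6].

Section 3 proves Theorems 1.2 and 1.4, Section 4 proves Theorem 1.1, and Section 5 proves Theorem 1.3. In Sections 4 and 5 we condition on a few vertices in all queries at once, an idea taken from the third case in the proofs of Choi and Kim. Section 6 proves Corollary 1.5.

## 2. Anti-concentration inequality

For an abelian group $R$, let $\mathcal P_k(R)$ be the set of multilinear polynomials of degree at most $k$ in $x_1,\dots,x_n$ with coefficients in $R$. We identify a polynomial with its coefficient vector. For uniform $x\in\{0,1\}^n$, put $\rho(f)=\Pr[f(x)=0]$. Implied constants may depend on $k$.

**Lemma 2.1.** *If $0\ne f\in\mathcal P_k(R)$, then $\rho(f)\le1-2^{-k}$.*

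**Proof.** Take a monomial of $f$ that is maximal under inclusion, and fix all other variables. Its coefficient is unchanged, and it is an alternating sum of the at most $2^k$ remaining values. So one of these values is non-zero. □

Let $\mathbb T=\mathbb R/\mathbb Z$, let $\|z\|$ be the distance from $z$ to $\mathbb Z$, and put $e(z)=e^{2\pi iz}$. The $\ell_2$ and $\ell_\infty$ distances on $\mathbb T^D$ are defined from $\|\cdot\|$. For $f\in\mathcal P_k(\mathbb T)$, let $\operatorname{bias}(f)=|\mathbb E\,e(f(x))|$. We use throughout that
$$|\mathbb E\,e(zx_1)|=|\cos\pi z|\le\exp(-4\|z\|^2).$$

**Theorem 2.2.** *There is a constant $A=A(k)$ with the following property. Let $\ell\ge\max\{2,\log n\}$ be an integer and let $2^{-\ell}\le\tau\le1$. The polynomials $f\in\mathcal P_k(\mathbb T)$ with $\operatorname{bias}(f)\ge2^{-\ell}$ can be partitioned into $K$ classes of $\ell_\infty$-diameter at most $\tau$, where*
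$$\log K\le(n^{k-1}+\tau^{-2})\,\ell^{A}.$$

We first find classes of small $\ell_2$-diameter and then refine them.

**Lemma 2.3.** *A subset of $\mathbb T^D$ of $\ell_2$-diameter at most $R$ can be partitioned into at most $(1+D\lceil1/\tau\rceil)^{4R^2/\tau^2}$ classes of $\ell_\infty$-diameter at most $\tau$.*

**Proof.** Fix a member $a_0$ and cut $\mathbb T$ into $\lceil1/\tau\rceil$ equal arcs. A member $a$ differs from $a_0$ by more than $\tau/2$ in at most $4R^2/\tau^2$ coordinates. Classify $a$ by these coordinates and the arcs that contain them. □

We regard $T\in\mathbb T^{[n]^j}$ as a $j$-linear form and put $b(T)=\mathbb E\,e(T(\xi^1,\dots,\xi^j))$. Here all coordinates of $\xi^1,\dots,\xi^j$ are independent, and each is the difference of two independent uniform bits. The number $b(T)$ is real and equals $b(-T)$.

**Lemma 2.4.** *Let $1\le j\le k$ and let $\ell\ge\max\{2,\log n\}$ be an integer. The $j$-linear forms with $b(T)\ge2^{-\ell}$ can be partitioned into $2^{n^{j-1}\ell^{O(1)}}$ classes of $\ell_2$-diameter $\ell^{O(1)}$.*

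**Proof.** We use induction on $j$. For $j=1$ we have $b(T)\le\exp(-8\|T\|_2^2)$, so one class suffices.

Let $j\ge2$. Call a $(j-1)$-linear form $B$ *biased* if $b(B)\ge2^{-\ell-4}$. By induction and Lemma 2.3, we may fix a partition of the biased forms into $2^{n^{j-2}\ell^{O(1)}}$ classes, each of $\ell_2$-diameter at most $R=\ell^{O(1)}$ and $\ell_\infty$-diameter at most $1/5$.

Let $b(T)\ge2^{-\ell}$. Write $T_1,\dots,T_n$ for the slices of $T$ along its first index, and $\zeta=(\xi^2,\dots,\xi^j)$. Averaging over $\xi^1$ gives
$$b(T)\le\mathbb E\exp\Big(-8\sum_i\|T_i(\zeta)\|^2\Big).$$
Hence the event $Y=\{\sum_i\|T_i(\zeta)\|^2\le\ell\}$ has probability at least $2^{-\ell-1}$. For a $(j-1)$-linear form $S$, put
$$|S|_Y=\mathbb E\big[\|S(\zeta)\|^2\,\big|\,Y\big]^{1/2}.$$
This quantity satisfies the triangle inequality. Let $r=\ell+4$, and call $S$ *small* if $|S|_Y\le1/(10r)$.

We claim that any $r$ small forms $S_1,\dots,S_r$ have a biased combination with coefficients in $\{-1,0,1\}$, not all zero. Suppose otherwise, and let
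$$F(\zeta)=2^{-r}\sum_{I\subseteq[r]}e\Big(\sum_{a\in I}S_a(\zeta)\Big).$$
Expanding the square gives $\mathbb E|F|^2\le2^{-r}+2^{-\ell-4}=2^{-\ell-3}$. On the other hand, each subset sum $S$ has $|S|_Y\le1/10$, so $\operatorname{Re}\mathbb E[F\mid Y]\ge1-2\pi^2/100>0.8$. Thus $\mathbb E|F|^2\ge0.64\Pr[Y]>2^{-\ell-2}$, a contradiction.

Choose a maximal sequence $S_1,\dots,S_{r'}$ of small forms with no such combination. Then $r'<r$, and every small form can be written as
$$\sum_{a\le r'}\epsilon_aS_a+B,\qquad\epsilon_a\in\{-1,0,1\},\quad B\text{ biased}.\tag{1}$$

Put $\sigma_i=|T_i|_Y+n^{-1/2}$, so that $\sum_i\sigma_i^2\le2\ell+2$. Call $i$ *heavy* if $\sigma_i>1/(10r)$. There are $O(\ell^3)$ heavy indices. For each other $i$, let $p_i$ be the largest integer with $2^{p_i}\sigma_i\le1/(10r)$. Then $0\le p_i\le\log n$, and $2^pT_i$ is small for $0\le p\le p_i$.

We record the following information about $T$:

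- the number $r'$ and the set of heavy indices;
- every coefficient of the forms $S_a$ and of the heavy slices, up to an arc of length $1/(20rn^j)$;
- for each other $i$, the number $p_i$ and, for each $0\le p\le p_i$, the coefficients $\epsilon_a$ and the class of $B$ in a representation (1) of $2^pT_i$.

The record takes $n^{j-1}\ell^{O(1)}$ bits. Suppose that $T$ and $T'$ have the same record. If $i$ is not heavy and $0\le p\le p_i$, then
$$\|2^p(T_i-T_i')\|_\infty\le\tfrac14,\qquad\|2^p(T_i-T_i')\|_2\le R+1.$$
Since $\|2z\|=2\|z\|$ whenever $\|z\|\le1/4$, it follows that
$$\|T_i-T_i'\|_2\le2^{-p_i}(R+1)\le20r(R+1)\sigma_i.$$
The heavy slices contribute at most 1 to $\|T-T'\|_2^2$. Summing over $i$ gives $\|T-T'\|_2=\ell^{O(1)}$. □

**Proof of Theorem 2.2.** For a partition $V_1,\dots,V_k$ of $[n]$, define a $k$-linear form $T$ as follows. Its entry at $(i_1,\dots,i_k)\in V_1\times\dots\times V_k$ is the coefficient of $x_{i_1}\cdots x_{i_k}$ in $f$, and its other entries are 0.

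Apply the Cauchy–Schwarz inequality once for each part, each time duplicating the variables of that part. Every monomial that misses a part cancels, and we obtain $b(T)\ge\operatorname{bias}(f)^{2^k}\ge2^{-2^k\ell}$.

A random choice gives $O(\ell)$ partitions such that every $k$-set is a transversal of one of them. For each of these, record the class of $T$ given by Lemma 2.4, with parameter $2^k\ell$, refined by Lemma 2.3. Record also the $O(n^{k-1})$ coefficients of degree less than $k$, each up to an arc of length at most $\tau$. This takes $(n^{k-1}+\tau^{-2})\ell^{O(1)}$ bits, and polynomials with equal records are within distance $\tau$. □

We now pass from bias to the probability of vanishing. For a prime $q$ and $f\in\mathcal P_k(\mathbb F_q)$, Fourier inversion gives
$$\rho(f)\le\frac1q\sum_{\theta\in\mathbb F_q}\operatorname{bias}(\theta f/q)\le\frac{1+|\{\theta:\operatorname{bias}(\theta f/q)\ge1/q\}|}{q}.\tag{2}$$

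**Lemma 2.5.** *Let $q$ be a prime and $0<\tau\le1/(6\log q)$. Let $\mathcal B\subseteq\mathbb T^D$ be a union of $K\ge1$ sets of $\ell_\infty$-diameter at most $\tau$. For $a\in\mathbb F_q^D$, put*
$$\Theta(a)=\{0\}\cup\{\theta\in\mathbb F_q:\theta a/q\in\mathcal B\},\qquad\beta(a)=2|\Theta(a)|/q.$$
*Let $M=(qK)^{\log q}$ and $\sigma=200\tau\log q$. There is a set $\mathcal E$ of at most $M$ vectors such that*

(i) *$\beta(a)\le\max\{\sigma,2/q\}$ for all $a\notin\mathcal E$, and*

(ii) *for every affine subspace $U$ of dimension at most $d$ and every $u\ge d$,*
$$\sum_{a\in U\setminus\mathcal E}\beta(a)^u\le qM\sigma^u+2^uq^{d-u}.$$

**Proof.** The vectors with $\Theta(a)=\{0\}$ satisfy (i) and contribute at most $2^uq^{d-u}$ to (ii).

For every other $a$, choose a maximal sequence $\theta_1,\dots,\theta_r\in\Theta(a)$ whose subset sums are distinct. Then $r\le\log q$, and every element of $\Theta(a)$ is a $\{-1,0,1\}$-combination of the $\theta_i$. The *type* of $a$ consists of this sequence together with, for each $i$, one of the $K$ sets that contains $\theta_ia/q$. There are at most $M$ types.

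Let $J=\lfloor1/(6\tau\log q)\rfloor$, so that $16/J\le\sigma$. Let $X$ be the $J$-fold sumset of $\Theta(a)$. The Cauchy–Davenport theorem gives
$$|X|\ge\min\{q,\ J(|\Theta(a)|-1)+1\}\ge q\min\{1,J\beta(a)/4\}.$$
Suppose that $a'$ has the same type as $a$, and let $z$ be a coordinate of $a'-a$. Then $\|\theta_iz/q\|\le\tau$ for all $i$. Hence $\|\theta z/q\|\le1/6$ for all $\theta\in X$, and
$$\Big|\sum_{\theta\in X}e(\theta z/q)\Big|\ge|X|/2.\tag{3}$$

If $\beta(a)\ge4/J$, then $X=\mathbb F_q$ and (3) forces $z=0$. Such an $a$ is therefore the only vector of its type. Let $\mathcal E$ consist of these vectors. This gives $|\mathcal E|\le M$ and (i).

If $\beta=\beta(a)<4/J$, Parseval's identity shows that at most $4q/|X|\le16/(J\beta)$ values of $z$ satisfy (3). The space $U$ projects injectively onto some set of at most $d$ coordinates. So $U$ contains at most $(16/(J\beta))^d\le(\sigma/\beta)^u$ vectors of a given type with a given value $\beta<4/J$. Summing over the types and the at most $q$ values of $\beta$ proves (ii). □

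Set $\alpha=A+3$. For $s\ge n^{k-1}(\log n)^\alpha$, define $\tau_s$ by $\tau_s^{-2}=s/(\log s)^\alpha$. Then $n^{k-1}=O(\tau_s^{-2})$. Whenever $\log s\le\ell=O(\log s)$, Theorem 2.2 with $\tau=\tau_s$ therefore gives
$$\log K=O\big(s/(\log s)^3\big).\tag{4}$$
Taking $\ell=\lceil\log q\rceil$ and combining (2), (4) and Lemma 2.5, we obtain the form needed in the next section.

**Corollary 2.6.** *Let $n\to\infty$ and $s\ge n^{k-1}(\log n)^\alpha$, and let $q$ be a prime with $s\le q\le s^{O(1)}$. There is a set $\mathcal E\subseteq\mathcal P_k(\mathbb F_q)$ of size $2^{o(s/\log s)}$ such that $\rho(f)\le s^{-1/2+o(1)}$ for all $f\notin\mathcal E$. Moreover, for every subspace $U$ of dimension at most $d$ and every $t\ge d$,*
$$\sum_{f\in U\setminus\mathcal E}\rho(f)^t\le2^{o(s/\log s)}s^{-(1/2-o(1))t}+2^tq^{d-t}.$$

## 3. Finding hypergraphs from a large family

From now on, $x^1,\dots,x^t$ are independent uniform points of $\{0,1\}^n$. A polynomial *survives* if it vanishes at all of them.

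For additive queries put $\phi_e=\prod_{i\in e}x_i$. For the cross-additive queries $(S,[n]\setminus S)$ put $\phi_{uv}=x_u+x_v-2x_ux_v$. The answers for a weight vector $w$ are the values of $f_w=\sum_ew_e\phi_e$. In both cases the $\phi_e$ are linearly independent over $\mathbb R$, and over $\mathbb F_q$ for odd $q$.

**Lemma 3.1.** *Consider at most $\Delta$ subspaces of $\mathcal P_k(\mathbb R)$, each spanned by at most $d$ rational polynomials. Suppose that $s=d+\log\Delta\ge n^{k-1}(\log n)^\alpha$ and*
$$t\ge(1+\varepsilon)\max\{d,\ 2\log\Delta/\log s\}.$$
*Then w.h.p. no non-zero member of any of these subspaces survives.*

**Proof.** Let $C=1+1/\varepsilon$, and take a prime $q$ between $s^C$ and $2s^C$. The integer polynomials in one of the subspaces reduce modulo $q$ to a space $\bar U$ of dimension at most $d$. Survival is a rational linear condition. So if a non-zero member of the subspace survives, then so does one with coprime integer coefficients, and its reduction is a non-zero survivor in $\bar U$.

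We have $t\ge s/\log s$, so the set $\mathcal E$ of Corollary 2.6 has size $2^{o(t)}$. By Lemma 2.1, w.h.p. no non-zero member of $\mathcal E$ survives. Also $q^{d-t}\le s^{-t}$ and $\Delta\le s^{t/(2+2\varepsilon)}$. The expected number of survivors outside $\mathcal E$ in all the spaces $\bar U$ is thus at most
$$\Delta\,s^{-(1/2-o(1))t}=o(1).\qquad\square$$

The next lemma allows irrational weights.

**Lemma 3.2.** *For every real weight vector $w$ there is a rational vector $w^\circ$ with the same support and the following property. If no non-zero member of*
$$U_\Lambda=\operatorname{span}_{\mathbb R}\big(\{f_{w^\circ}\}\cup\{\phi_e:e\in\Lambda\}\big)$$
*survives, then no $w'\ne w$ supported in $\Lambda$ gives the same answers as $w$.*

**Proof.** Choose a $\mathbb Q$-linear map $\lambda:\mathbb R\to\mathbb Q$ that is non-zero on every non-zero entry of $w$, and put $w^\circ=\lambda(w)$. Suppose that $w'$ is supported in $\Lambda$ and gives the same answers as $w$. The values $\phi_e(x^i)$ are integers, so $\lambda(w')$ gives the same answers as $w^\circ$. Their polynomials lie in $U_\Lambda$, and hence $\lambda(w')=w^\circ$. It follows that $w$ is supported in $\Lambda$. Then $f_w-f_{w'}$ is a survivor in $U_\Lambda$, so $w=w'$. □

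**Proof of Theorem 1.2.** The statements about random queries follow from Lemma 3.1, applied with a smaller $\varepsilon$ to the following spaces.

- To identify $G$ in (i), take the lines spanned by $f_G-f_H$ for $H\in\mathcal F$. Here $d=1$ and $\Delta=2^h$.
- To separate in (i), let both $G$ and $H$ vary, so that $\Delta=2^{2h}$.
- To identify $w$ in (ii), take the spaces $U_\Lambda$ of Lemma 3.2 for $\Lambda\in\mathcal F$. Here $d=m+1$ and $\Delta=2^h$.
- To separate in (ii), take the spans of $\{\phi_e:e\in\Lambda\cup\Lambda'\}$ for $\Lambda,\Lambda'\in\mathcal F$. Here $d=2m$ and $\Delta=2^{2h}$.

It remains to give the 2-round algorithm. Let $t=\lceil(2+\varepsilon/2)h/\log h\rceil$, and fix an integer $p>\max\{2,4/\varepsilon\}$. Take a prime $q$ between $1/(4\tau_h)$ and $1/(2\tau_h)$, so that $q=h^{1/2-o(1)}$. Let $\mathcal Z$ be the set of $f\in\mathcal P_k(\mathbb F_q)$ with $\operatorname{bias}(f/q)\ge q^{-p}$. Distinct vectors $f/q$ are at distance greater than $\tau_h$. Hence (4) gives $|\mathcal Z|=2^{o(t)}$.

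Call a tuple $(G_0,\dots,G_p)$ of members *free* if no non-trivial $\mathbb F_q$-combination of the polynomials $g_i=f_{G_i}-f_{G_0}$, $1\le i\le p$, lies in $\mathcal Z$. By Fourier inversion on $\mathbb F_q^p$, these $p$ polynomials then vanish together at a random point with probability at most $2q^{-p}$. The expected number of free tuples whose members all give the same answers is at most
$$2^{(p+1)h}(2q^{-p})^t=o(1).$$
Fix $t$ queries for which there is no such tuple, and ask them in the first round.

Any set of more than $q^p|\mathcal Z|$ members contains a free tuple. Indeed, if the $G_i$ are chosen in turn, then at most $q^p|\mathcal Z|$ values of $g_i$ are excluded at each step. So the first round always leaves $2^{o(t)}$ candidates. By Lemma 2.1 and a union bound over pairs, some $o(t)$ further queries separate them. □

**Proof of Theorem 1.4.** We prove a slightly more general statement. Let $V\subseteq\mathbb C^D$ have dimension at most $d$ and degree at most $\Delta$, and let $\pi:\mathbb C^D\to\mathcal P_k(\mathbb C)$ be an affine map. For the stated $t$, w.h.p. no non-zero member of $\pi(V)$ survives. Identification of $f$ is the case $\pi(g)=g-f$. Separation is the case of $V\times V$ with $\pi(g,g')=g-g'$.

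Take a prime $q$ between $s$ and $2s$, and let $\mathcal E$ be as in Corollary 2.6. As before, w.h.p. no non-zero member of $\mathcal E$ survives. To each non-zero complex polynomial $g$ we assign a non-zero $\bar g\in\mathcal P_k(\mathbb F_q)$ that vanishes at every Boolean zero of $g$. To do so, apply to the coefficients a $\mathbb Q$-linear map $\mathbb C\to\mathbb Q$ that does not annihilate them all, scale to coprime integers, and reduce modulo $q$.

Let $L_i=\{v:\pi(v)(x^i)=0\}$. For $J\subseteq[t]$, start with the irreducible components of $V$. For each $i\in J$ in increasing order, replace every current set by the components of its intersection with $L_i$. By Bézout's inequality the total degree never increases, so at most $\Delta$ sets result. From each of them on which $\pi$ is not identically zero, select one non-zero polynomial $\pi(v)$. The selection depends only on the points indexed by $J$.

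Suppose that $v\in V$ and that $\pi(v)\ne0$ survives. Take a component containing $v$, and go through $i=1,\dots,t$. Whenever the current set is not contained in $L_i$, put $i$ into $J$ and pass to a component of the intersection that contains $v$. The dimension drops each time, so $|J|\le d$. The final set lies in every $L_i$. Hence a polynomial $g$ selected for $J$ survives, and so does $\bar g$.

The probability that this happens with $\bar g\notin\mathcal E$ is at most
$$2^t\Delta\,s^{-(1/2-o(1))(t-d)}.$$
This is $o(1)$, because $t-d\ge2\log\Delta/\log s+\varepsilon t/(1+\varepsilon)$. □

## 4. Finding graphs

We now prove Theorem 1.1, beginning with the lower bounds.

The first bound is the argument of Erdős and Rényi [13]. Fix $t$ queries, and choose a graph uniformly among those with exactly $m$ edges. Each answer is hypergeometric with variance at most $m$. With probability at least $1-1/\log m$, the vector of answers is within distance $\sqrt{tm\log m}$ of its mean. This ball contains $(O(m\log m))^{t/2}$ integer points, and each of them yields the correct output for at most one graph. The success probability is therefore $o(1)$ if $t\le(1-\varepsilon)t_0$. Averaging extends this to randomized algorithms.

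Next, give $m$ fixed edges independent uniform weights in $[W]$. Even an adaptive algorithm succeeds with probability at most $(mW+1)^t/W^m$. For $t<m$ this tends to 0 as $W\to\infty$. This proves (ii).

Finally, fewer than $2m$ queries annihilate some non-zero vector supported on $2m$ given pairs. That vector is the difference of two instances of Problem 2. This gives the lower bound in (iii).

For the upper bounds with $m\ge n^{1.1}$, apply Theorem 1.2 to the family of graphs with at most $m$ edges. Here $h=(1+o(1))\log\binom{\binom n2}{m}$, and both $\log h$ and $\log(m+h)$ equal $(1+o(1))\log m$. If $m\ge n^{4/3}$, then $t_0\le(1+o(1))m$.

Sparser graphs need a separate argument, since they may contain stars that carry a large share of the edges. In the rest of this section we identify $f_w$ with its vector of quadratic coefficients, which is $w$ or $-2w$. The support of this vector is the set of *edges* of $f_w$.

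**Lemma 4.1.** *Let $m\to\infty$ with $m\le n^{1.2}$. Put $Q=n^2/m$ and $t=\lceil(2+\varepsilon)m\log Q/\log m\rceil$, and let $q$ be a prime between $m^4$ and $2m^4$. Let $\mathcal F^*$ be a set of at most $q2^m$ polynomials $f_w$ over $\mathbb F_q$, each with at most $m$ edges. Then w.h.p. no non-zero polynomial $f^*+g$ survives, where $f^*\in\mathcal F^*$ and $g=f_{w'}$ has at most $m$ edges.*

This lemma completes the proof of Theorem 1.1. For $m\le n^{1.1}$ we have $t^*=t_0=(2+o(1))m\log Q/\log m$. If a space $U_\Lambda$ of Lemma 3.2 has a non-zero survivor, then it has one with coprime integer weights. Outside $\Lambda$, these weights are either zero or an integer multiple of the primitive vector proportional to a restriction of $w^\circ$. Modulo $q$ there are at most $q2^m$ such vectors, and we let them form $\mathcal F^*$. This proves (i). For (iii), use $\mathcal F^*=\{0\}$ and replace $m$ by $2m$.

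We turn to the proof of Lemma 4.1. Its hypotheses give
$$t\ge4m/3,\qquad t=\Theta(m\log n/\log m),\qquad Q^m\le m^{t/(2+\varepsilon)}.\tag{5}$$
Fix a sufficiently small $\eta=\eta(\varepsilon)>0$, and put $\tau=m^{-1/2+3\eta}$.

Let $\Gamma$ be a graph with at most $2m$ edges. A vertex is *low* if its degree is at most $m^\eta$, and it is a *hub* if its degree exceeds $m^{1-9\eta}$. There are at most $4m^{9\eta}$ hubs. Let $P(\Gamma)$ be the set of edges that join a hub to a low vertex. We use two observations.

**(a)** Suppose that each of $m^{1-\eta}$ edges has a designated low end. There are at least $m^{1-2\eta}$ distinct such ends, so a greedy choice gives an independent set of at least $m^{1-3\eta}/2$ of them.

**(b)** Let the quadratic part of $f$ be supported on $\Gamma$. Fix the variables in a set $H$ that contains all hubs. Let $I$ be an independent set disjoint from $H$, with $|I|\ge m^{1-4\eta}$. Then
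$$f=f'+\sum_{i\in I}x_i\partial_i,$$
where $f'$ does not involve $I$ and $\partial_i$ depends only on the neighbours of $i$. For each $i\in I$, consider an event determined by $\partial_i$ that has probability at least $1/2$. Changing a free variable $x_j$ affects at most $\deg j$ of these events, and $\sum_{j\notin H}(\deg j)^2\le4m^{2-9\eta}$. By the bounded differences inequality, at least $|I|/4$ of the events hold, except with probability at most $\exp(-m^\eta/32)$.

Given $\Gamma$, write $f^0$ for the vector of quadratic coefficients of $f$ with the entries in $P(\Gamma)$ replaced by zero.

**Lemma 4.2.** *There is a set $\mathcal B\subseteq\mathbb T^{\binom n2}$, which is a union of $2^{o(t/\log m)}$ sets of $\ell_\infty$-diameter at most $\tau$, with the following property. If $\Gamma$ has at most $2m$ edges, the quadratic part of $f\in\mathcal P_2(\mathbb T)$ is supported on $\Gamma$, and $\operatorname{bias}(f)\ge1/q$, then $f^0\in\mathcal B$.*

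**Proof.** Call an edge *large* if it has a low end, has no hub as an end, and its coefficient has norm greater than $\tau/2$. Suppose that there are $m^{1-\eta}$ large edges. Take $I$ from (a), and fix the hubs in any way. Each $i\in I$ has a free neighbour whose variable changes $\partial_i$ by more than $\tau/2$. So $\|\partial_i\|>\tau/4$ with probability at least $1/2$. By (b),
$$\operatorname{bias}(f)\le\exp(-m^\eta/32)+\exp(-|I|\tau^2/16)<1/q,$$
a contradiction. Hence there are fewer than $m^{1-\eta}$ large edges.

Let $C$ be the set of vertices that are not low, so that $|C|\le4m^{1-\eta}$. Some assignment of the variables outside $C$ leaves a polynomial of bias at least $1/q$. Its quadratic coefficients are those of $f$ inside $C$. Record $C$, the class of this polynomial under Theorem 2.2 with $\ell=\lceil\log q\rceil$, and the large edges with their coefficients up to arcs of length at most $\tau$. This takes
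$$O\big(m^{1-\eta}(\log n+(\log m)^A)\big)=o(t/\log m)$$
bits. Every entry of $f^0$ that is neither inside $C$ nor on a large edge has norm at most $\tau/2$. So vectors $f^0$ with equal records are within distance $\tau$, even if they come from different graphs $\Gamma$. □

**Proof of Lemma 4.1.** Apply Lemma 2.5 to $\mathcal B$. It gives $M=2^{o(t)}$, $\sigma=m^{-1/2+3\eta+o(1)}$ and an exceptional set $\mathcal E$. By (2) and Lemma 4.2, every $f$ over $\mathbb F_q$ whose edges lie in $\Gamma$ satisfies $\rho(f)\le\beta(f^0)$.

We need a third observation, which is the linear case of the selection argument in Section 3.

**(c)** Let $\mathcal A$ be an ordered subset of an affine space of polynomials of dimension $d$. If a member of $\mathcal A$ survives, then there is $J\subseteq[t]$ with $|J|\le d$ such that the first member of $\mathcal A$ vanishing at the points indexed by $J$ survives. Indeed, at most $d$ of the $t$ equations suffice to define their non-empty solution set.

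Consider a non-zero survivor $f=f^*+g$. Let $\Lambda$ be a set of exactly $m$ pairs that contains the edges of $g$. Let $\Gamma$ consist of $\Lambda$ and the edges of $f^*$, and let $H$ be its set of hubs. Put $P=P(\Gamma)$ and $d=|\Lambda\cap P|$.

We use the bound $\binom Dj\le e^m(D/m)^j$, and note that $n/m=(Q/m)^{1/2}$. For given $d$, the number of choices of $f^*$, $H$ and $\Lambda\cap P$ is at most
$$N_d=2^{O(t)}m^{9\eta m}(Q/m)^{d/2}.$$
The number of choices of $\Lambda\setminus P$ is at most $2^{O(t)}Q^{m-d}$.

**Case 1.** $f^0\notin\mathcal E$.

Fix $f^*$ and $\Lambda$. Then $f^0$ ranges over an affine space of dimension $m-d$. Once $f^0$ is fixed, $f$ ranges over an affine space of dimension $d$. By (c), the latter space contains a survivor with probability at most $2^t\beta(f^0)^{t-d}$. By Lemma 2.5(ii) and (5), the sum of these bounds over $f^0\notin\mathcal E$ is at most
$$2^t\big(qM\sigma^{t-d}+2^tq^{m-t}\big)\le m^{-(t-d)/2+4\eta t}.$$
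Multiplying by the number of choices of $f^*$ and $\Lambda$ gives at most $Q^{m-d/2}m^{-t/2+O(\eta t)}$. By (5), the sum over $d\le m$ is $o(1)$ when $\eta$ is small.

**Case 2.** $f^0\in\mathcal E$, and $f$ has fewer than $m^{1-\eta}$ edges in $P$.

There are $2^{o(t)}$ such polynomials. By Lemma 2.1, w.h.p. no non-zero one survives.

**Case 3.** $f^0\in\mathcal E$, and $f$ has at least $m^{1-\eta}$ edges in $P$.

Call a polynomial *$H$-spread* if its graph has the following properties:

- it has at most $2m$ edges, and every vertex outside $H$ has degree at most $m^{1-9\eta}$;
- it has an independent set $I_0$ of at least $m^{1-3\eta}/2$ vertices outside $H$, each with a neighbour in $H$.

By (a), our $f$ is $H$-spread. It lies in a $d$-dimensional affine space determined by $f^0$, the restriction of $f^*$ to $P$, and $\Lambda\cap P$. There are at most $M2^mN_d$ choices for this space together with $H$.

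Call $H$ *balanced* if every non-constant affine function over $\mathbb F_q$ of the variables in $H$ is non-zero at $(1/2-\eta)t$ or more of the points. By Hoeffding's inequality and a union bound over $2^{o(t)}$ choices, w.h.p. every set of at most $4m^{9\eta}$ vertices is balanced.

Condition on the $H$-coordinates of all points, with $H$ balanced, and let $f_w$ be $H$-spread. For $i\in I_0$ we have $\partial_i=\sum_jw_{ij}\psi(x_j)$, where $\psi(z)$ is $z$ or $1-2z$ according to the type of query. The terms with $j\in H$ form a non-constant affine function. By averaging, there are at least $(1/2-2\eta)t$ points at which this function is non-zero for all $i$ in some set $I$ of size at least $\eta|I_0|\ge m^{1-4\eta}$.

At such a point, each $\partial_i$ with $i\in I$ is non-zero with probability at least $1/2$. For non-zero $a_1,\dots,a_r\in\mathbb F_q$, Fourier inversion and the AM–GM inequality give
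$$\Pr\Big[\sum_ia_ix_i=c\Big]\le\frac1q\sum_{\theta\in\mathbb F_q}|\cos(\pi\theta/q)|^r\le\frac1q+O(r^{-1/2}).$$
Together with (b), this shows that $f_w$ vanishes at such a point with conditional probability at most $m^{-1/2+3\eta}$.

Now apply (c) to the $H$-spread members of a fixed affine space. Exposing the points indexed by $J$ determines one polynomial and uses up at most $d$ of the points just described. So the probability that $H$ is balanced and an $H$-spread member survives is at most
$$2^t\big(m^{-1/2+3\eta}\big)^{(1/2-2\eta)t-d}\le m^{-t/4+d/2+O(\eta t)}.$$
Multiplying by $M2^mN_d$ gives at most $Q^{d/2}m^{-t/4+O(\eta t)}$. By (5), the sum over $d\le m$ is again $o(1)$ when $\eta$ is small. □

## 5. Families of any size

We prove Theorem 1.3 using two published results.

**Theorem 5.1** *(Razborov and Viola [25]; see [24,17] for sharper bounds). For every $j\ge1$ there are $C_j,c_j>0$ with the following property. If a real multilinear polynomial $f$ of degree $j$ has $r$ pairwise disjoint monomials of degree $j$, then $\rho(f)\le C_jr^{-c_j}$.*

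**Theorem 5.2** *(See [12, Theorem 5.2B]). Let $n\ge10$ and $1\le r\le n/4$. A subgroup of $S_n$ of index less than $\binom nr$ contains the alternating group of $[n]\setminus X$ for some set $X$ with $|X|<r$.*

**Proof of Theorem 1.3.** Put $s=2+h/\log n$ and $t=\lceil Ch/\log s\rceil$ for a large constant $C$. There are at most $2^{2h}$ differences $f_G-f_{G'}$, and their coefficients lie in $\{-1,0,1\}$. If $s$ is bounded, Lemma 2.1 gives the upper bound. So let $s$ be large, and put $r=\lfloor s^{1/(4k)}\rfloor$.

Call $H\subseteq[n]$ *good* if every non-zero polynomial of degree at most $k$ in the variables of $H$, with coefficients in $\{-1,0,1\}$, is non-zero at $2^{-k-1}t$ or more of the points. Over all $H$ with $|H|\le k^2r$, there are $2^{O(s^{1/4}\log n)}$ such polynomials. Since $t\ge(s-2)\log n/\log s$, Lemma 2.1 and Hoeffding's inequality show that all these sets are good with probability at least $3/4$.

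Given a non-zero difference $f$, we construct a set $H$, starting from $H=\emptyset$. Let $j$ be the largest size of $e\setminus H$ over the monomials $e$ of $f$. Stop if $j=0$, or if $r$ of the sets $e\setminus H$ of size $j$ are pairwise disjoint. Otherwise add to $H$ the union of a maximal disjoint collection of them, which lowers $j$. At the end, $|H|\le k^2r$.

Condition on the $H$-coordinates of all points, with $H$ good. If $j=0$, then $f$ does not survive. Otherwise regard $f$ as a polynomial in the variables outside $H$. The coefficients of its $r$ disjoint monomials of degree $j$ are non-zero polynomials in $H$ of the kind considered above. By averaging, there are at least $2^{-k-2}t$ points at which at least $2^{-k-2}r$ of these coefficients are non-zero. By Theorem 5.1, $f$ survives with conditional probability $s^{-\Omega(t)}$, which is at most $2^{-2h}/4$ for large $C$. A union bound proves the upper bound.

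For the lower bound, we may assume that $n$ is large. If each query has at most $B$ possible answers over $\mathcal F$, then an algorithm with $t$ queries succeeds on a uniform member with probability at most $B^t2^{-h}$. It is therefore enough to show that $\log B=O(\log s)$. For $h\ge\sqrt n$ this follows from $B=O(n^k)$.

Let $h<\sqrt n$, and now put $r=\lfloor2h/\log n\rfloor+1\le\sqrt n$. As $\mathcal F$ is closed under isomorphism, the automorphism group of each $G\in\mathcal F$ has index at most $2^h<\binom nr$. Take $X$ from Theorem 5.2. Whether a set $e$ is an edge of $G$ then depends only on $e\cap X$ and $|e\setminus X|$. So the answer to a query $S$ has the form
$$\sum_{j=0}^kc_j\binom{|S|-|S\cap X|}{j},$$
with integers $0\le c_j\le r^k$. For fixed $S$, this expression takes at most $r(r^k+1)^{k+1}=s^{O(1)}$ values over all members of $\mathcal F$. □

## 6. Finding Fourier coefficients

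We prove Corollary 1.5. Let $f(x)=\sum_{|A|\le2}\hat f(A)(-1)^{\sum_{i\in A}x_i}$. Define a weighted graph on $\{0,1,\dots,n\}$ by $w_{0i}=\hat f(\{i\})$ and $w_{ij}=\hat f(\{i,j\})$. Then $(f(0^n)-f(x))/2$ is the weight of the cut between $\{i\ge1:x_i=1\}$ and the remaining vertices. A uniform $x$ gives a uniform cut.

By Theorem 1.1(i), the value $f(0^n)$ and $(1+o(1))\max\{m,t_0\}$ random evaluations determine $w$ w.h.p. Replacing $n$ by $n+1$ does not affect the leading term. The coefficient $\hat f(\emptyset)$ is then obtained from $f(0^n)$.

Conversely, for a weighted graph on $[n]$, consider the function $\sum_{uv}w_{uv}(-1)^{x_u+x_v}$. Each of its values is determined by the total weight and one cut. The lower bounds in Section 4 apply to sums over arbitrary sets of pairs, so they apply here with a loss of one query. □

## 7. Concluding remarks

The range in Theorem 1.2 is optimal up to the polylogarithmic factor. Choose two vertices $u$ and $v$. For every $(k-1)$-set $A$ avoiding them, take exactly one of the edges $A\cup\{u\}$ and $A\cup\{v\}$. The resulting family is closed under isomorphism and has $h=(1+o(1))\binom n{k-1}$. Given $u$ and $v$, a query carries information only if it contains exactly one of them, and any query does so for at most a fraction $1/2+o(1)$ of the pairs. By the variance argument of Section 4, a non-adaptive algorithm that succeeds w.h.p. needs $(4-o(1))h/\log h$ queries.

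Several questions are not settled here.

- For deterministic one-round algorithms, our bounds differ by a factor of 2 for Problem 1, and also for Problem 2 when $m$ is small.
- Theorem 1.1 covers graphs with any growing number of edges. For hypergraphs of rank $k\ge3$ with fewer than $n^{k-1}$ edges, we do not determine the leading term.
- Lemma 3.1 involves the maximum of a dimension term and a counting term, whereas Theorem 1.4 involves their sum. We do not know whether the maximum suffices for every algebraic set.

## References

[1] G.S. Alberti, D. Poletti, S. Sanna, M. Santacesaria, Analytic inverse problems with finitely many random measurements, arXiv:2608.14324, 2026.

[2] D. Altman, N. Tung, Randomly piercing algebraic sets, arXiv:2606.19677, 2026.

[3] P. Baldi, R. Vershynin, Polynomial threshold functions, hyperplane arrangements, and random tensors, SIAM Journal on Mathematics of Data Science 1 (2019).

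[4] N.H. Bshouty, H. Mazzawi, Optimal query complexity for reconstructing hypergraphs, in: Proceedings of STACS 2010.

[5] N.H. Bshouty, H. Mazzawi, Reconstructing weighted graphs with minimal query complexity, Theoretical Computer Science 412 (2011) 1782–1790.

[6] N.H. Bshouty, H. Mazzawi, On parity check (0,1)-matrix over $\mathbb Z_p$, SIAM Journal on Discrete Mathematics 29 (2015).

[7] D.G. Cantor, W.H. Mills, Determination of a subset from certain combinatorial properties, Canadian Journal of Mathematics 18 (1966).

[8] M.-C. Chang, A polynomial bound in Freiman's theorem, Duke Mathematical Journal 113 (2002).

[9] S.-S. Choi, Polynomial time optimal query algorithms for finding graphs with arbitrary real weights, in: Proceedings of COLT 2013, pp. 797–818.

[10] S.-S. Choi, J.H. Kim, Optimal query complexity bounds for finding graphs, Artificial Intelligence 174 (2010) 551–569.

[11] K.P. Costello, Bilinear and quadratic variants on the Littlewood–Offord problem, Israel Journal of Mathematics 194 (2013).

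[12] J.D. Dixon, B. Mortimer, Permutation Groups, Springer, New York, 1996.

[13] P. Erdős, A. Rényi, On two problems of information theory, Publications of the Mathematical Institute of the Hungarian Academy of Sciences 8 (1963).

[14] A. Ferber, V. Jain, K. Luh, W. Samotij, On the counting problem in inverse Littlewood–Offord theory, Journal of the London Mathematical Society 103 (2021).

[15] A. Ferber, A. Sah, M. Sawhney, Y. Zhu, Sparse recovery properties of discrete random matrices, Combinatorics, Probability and Computing 32 (2023).

[16] O. Gebhard, M. Hahn-Klimroth, D. Kaaser, P. Loick, On the parallel reconstruction from pooled data, in: Proceedings of IPDPS 2022.

[17] A. Grebennikov, Optimal bound for the polynomial Littlewood–Offord problem, arXiv:2610.08708, 2026.

[18] V. Grebinski, G. Kucherov, Optimal reconstruction of graphs under the additive model, Algorithmica 28 (2000) 104–124.

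[19] B. Green, T. Tao, The distribution of polynomials over finite fields, with applications to the Gowers norms, Contributions to Discrete Mathematics 4 (2009).

[20] G. Halász, Estimates for the concentration function of combinatorial number theory and probability, Periodica Mathematica Hungarica 8 (1977).

[21] Z. Jin, M. Kwan, L. Sauermann, Y. Wang, Algebraic aspects of the polynomial Littlewood–Offord problem, arXiv:2505.23335, 2025.

[22] B. Lindström, On a combinatorial problem in number theory, Canadian Mathematical Bulletin 8 (1965).

[23] K. Luh, Linear independence of random Boolean tensor powers at the dimension threshold, arXiv:2609.23858, 2026.

[24] R. Meka, O. Nguyen, V. Vu, Anti-concentration for polynomials of independent random variables, Theory of Computing 12 (2016).

[25] A. Razborov, E. Viola, Real advantage, ACM Transactions on Computation Theory 5 (2013).

[26] T. Tao, V. Vu, On the singularity probability of random Bernoulli matrices, Journal of the American Mathematical Society 20 (2007).
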